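# Shape restricted errors-in-variables regression when the noise is only known to be symmetric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pflug and Wets proved consistency of a bandwidth-free, shape restricted regression estimate when the joint density of the measurement errors is known up to one scalar parameter. We show that central symmetry of the errors is enough. Their law may be unknown and their components dependent. For every design bounded below by a multiple of Lebesgue measure, consistency holds for all regression functions outside an explicit countable union of proper linear subspaces, and some exceptions are unavoidable. In graphically closed families of continuous functions, no strictly convex function is an exception. For strongly convex regression we show that the minimax rate for $\nu$ observations is exactly $(\log\log\nu/\log\nu)^2$, the same as under known Gaussian noise.

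**Keywords.** errors in variables, unknown error distribution, graph topology, phase function, convex regression, minimax rate

**AMS classification.** 62G08, 62G20

## 1 Introduction

Let $U_1,\dots,U_\nu$ be unobserved i.i.d. points with unknown law $\bar\mu$ on the unit cube, which we center as $I=[-\frac12,\frac12]^m$. We wish to estimate a function $\bar c$ from the data

$$Z_i=(X_i,Y_i)=(U_i+V_i,\ \bar c(U_i)+W_i),\qquad i=1,\dots,\nu .$$

The errors $(V_i,W_i)$ are i.i.d. with law $\bar Q$ and independent of the $U_i$. Write $\lambda_{\mu,c}$ for the law of $(U,c(U))$ when $U\sim\mu$, and put $\bar\lambda=\lambda_{\bar\mu,\bar c}$. The data have law $\bar P=\bar\lambda*\bar Q$ and empirical law $P^\nu$.

Pflug and Wets [14] assume that $\bar Q$ has a density proportional to $\exp(-s\gamma[d(z,0)])$. The function $\gamma$ and the translation invariant metric $d$ are given, and only the number $s$ is estimated. Such a density is even, since $d(z,0)=d(0,-z)$. We keep this symmetry and discard the rest of the error model.

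As in [14], $\operatorname{gph}c$ denotes the closure of the graph of $c$, and the graph topology is that of the Pompeiu-Hausdorff distance between these sets. A *limit graph* of a family $\mathcal C$ is a limit $\Gamma$ of sets $\operatorname{gph}c_n$ with $c_n\in\mathcal C$. Its fibres are $\Gamma_u=\{y:(u,y)\in\Gamma\}$.

**Exceptional functions.** Let $\mu$ be a probability measure on $I$. For $\theta\in\mathbb Q^m\setminus\{0\}$ and $t\in\mathbb C$ put

$$A(t)=\int e^{t\theta\cdot u}\,d\mu(u),\qquad N(t)=\int c(u)e^{t\theta\cdot u}\,d\mu(u).$$

A check denotes reflection, so that $\check A(t)=A(-t)$. If $\tau$ is a common zero of $A$ and $\check A$, and $r$ is the smaller of its two multiplicities, define

$$\ell_{\theta,\tau}(c)=\lim_{t\to\tau}\frac{(A\check N+\check AN)(t)}{(t-\tau)^r}. \tag{1}$$

This gives at most countably many linear functionals of $c$. Let $\mathcal E(\mu)$ be the union of their kernels. For instance, if $m=1$ and $\mu$ is uniform, then $c\in\mathcal E(\mu)$ means that $\int c(u)\cos(2\pi ku)\,du=0$ for some integer $k\ge1$.

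**Assumptions.**

(i) $\bar c$ belongs to a given family $\mathcal C$ of Borel functions bounded by $K$. Every limit graph of $\mathcal C$ has one-point fibres over Lebesgue almost all $u$.

(ii) $(V,W)$ and $-(V,W)$ have the same law.

(iii) One of the following holds.

- (a) $\bar\mu$ dominates a positive multiple of Lebesgue measure on $I$, and $\bar c\notin\mathcal E(\bar\mu)$.
- (b) $\bar\mu$ has support $I$, the function $\bar c$ is continuous and strictly convex or strictly concave, and every limit graph has a one-point fibre over some vertex of $I$.

The conditions on limit graphs in (i) and (b) are automatic for a graphically closed family of continuous functions. In (b) the other members of $\mathcal C$ need not be convex. Section 2 shows that the convex, monotonic, unimodal and Lipschitz families of [14] all satisfy (i), and that $\mathcal E(\bar\mu)$ is meagre in each of them. Section 3 shows that neither (ii) nor (iii) can be deleted.

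**Identifiability.** Let $\lambda$ be a probability measure on $I\times[-K,K]$, and let $T\sim\lambda$ and $\bar T\sim\bar\lambda$ be independent. We say that $\lambda$ *has the phase of* $\bar\lambda$ if the law of $\bar T-T$ is symmetric. The competitor $\lambda$ will be a weak limit of estimates, so we can assume nothing about its design.

**Proposition.** *Assume (i) and (iii). If a limit graph $\Gamma$ carries a probability measure $\lambda$ with the phase of $\bar\lambda$, then $\Gamma_u=\{\bar c(u)\}$ for Lebesgue almost all $u$.*

**Proof under (a).** Let $L(\zeta)=\mathbb Ee^{\zeta\cdot T}$, $\bar L(\zeta)=\mathbb Ee^{\zeta\cdot\bar T}$ and $\Delta=L-\bar L$. The symmetry of $\bar T-T$ gives

$$\Delta(\zeta)\bar L(-\zeta)=\Delta(-\zeta)\bar L(\zeta),\qquad\zeta\in\mathbb C^{m+1}. \tag{2}$$

Fix $\theta\in\mathbb Q^m\setminus\{0\}$ and expand in the last variable:

$$\bar L(t\theta,\eta)=A(t)+\eta N(t)+\cdots,\qquad \Delta(t\theta,\eta)=\sum_{j\ge0}\eta^jB_j(t).$$

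Suppose that $B_i=0$ for all $i<j$, and put $F_j=B_j/A$. Comparing the coefficients of $\eta^j$ and $\eta^{j+1}$ in (2) yields

$$F_j=(-1)^j\check B_j/\check A,\qquad F_j\cdot(A\check N+\check AN)=B_{j+1}\check A+(-1)^j\check B_{j+1}A. \tag{3}$$

By the first identity, a pole of $F_j$ must be a common zero $\tau$ of $A$ and $\check A$. At such a point, the right side of the second identity vanishes to order at least $r$. The factor $A\check N+\check AN$ vanishes to order exactly $r$, because $\ell_{\theta,\tau}(\bar c)\ne0$. Hence $F_j$ is entire.

The lower bound on $\bar\mu$ gives, for some $a>0$,

$$\int e^{\xi\cdot u}\,d\bar\mu(u)\ge a\prod_{i=1}^m\frac{e^{|\xi_i|/2}}{1+|\xi_i|},\qquad\xi\in\mathbb R^m. \tag{4}$$

The Lemma in the Appendix therefore applies to $A$ and $B_j$ with $w=\frac12\sum_i|\theta_i|$. It shows that $F_j$ is a polynomial of degree at most $m$.

First take $j=0$. The function

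$$\Phi(\xi)=L(\xi,0)/\bar L(\xi,0)$$

is real analytic on $\mathbb R^m$, and $\Phi(t\theta)=1+F_0(t)$. Its homogeneous Taylor terms of degree greater than $m$ vanish at all rational $\theta$, so $\Phi$ is a polynomial. By (4),

$$0<\Phi(\xi)\le a^{-1}\prod_i(1+|\xi_i|).$$

Thus $\Phi$ is affine and positive on every line parallel to a coordinate axis. It is therefore constant, and equal to $\Phi(0)=1$. So the $u$-marginal of $\lambda$ is $\bar\mu$, and $B_0=0$ for every $\theta$.

We may now take $j=1$. Since the marginals agree, $|F_1|\le2K$ on the real line, so the polynomial $F_1$ is constant. By (3) it is odd, hence zero. By continuity in $\xi$,

$$\int ye^{\xi\cdot u}\,d\lambda(u,y)=\int\bar c(u)e^{\xi\cdot u}\,d\bar\mu(u)\qquad\text{for all }\xi\in\mathbb R^m.$$

Consequently, for $\bar\mu$-almost all $u$, the conditional law of $y$ given $u$ under $\lambda$ has mean $\bar c(u)$ and is carried by $\Gamma_u$. The same is then true for Lebesgue almost all $u$, and (i) completes the proof.

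**Proof under (b).** After reflecting the last coordinate if necessary, $\bar c$ is strictly convex. For a continuous convex function $c$ on $I$ put

$$c^*(\xi)=\max_{u\in I}\,[\xi\cdot u-c(u)],\qquad p_c(\xi)=\max_{u\in I}\,[c(u)-\xi\cdot u]. \tag{5}$$

The second maximum is attained at a vertex, so $p_c$ is piecewise affine. In contrast, strict convexity makes $\bar c^*$ differentiable.

Let $\sigma$ be the support function of $\operatorname{supp}\lambda$. The support of $\bar T-T$ is $\operatorname{gph}\bar c-\operatorname{supp}\lambda$, and this set is symmetric. Evaluating its support function at $\pm(\xi,-1)$ gives

$$g(\xi):=\sigma(\xi,-1)-\bar c^*(\xi)=\sigma(-\xi,1)-p_{\bar c}(\xi).$$

Restrict $g$ to a line. By the second expression, it is convex between finitely many break points. By the first, its left derivative at each break point is at most its right derivative. Hence $g$ is convex on $\mathbb R^m$. The first expression also gives $g\le2K$, so $g$ is a constant $\kappa$.

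Let $u$ be an interior point of $I$ and $\xi\in\partial\bar c(u)$. If $(u',y')$ maximizes $\xi\cdot u'-y'$ over $\operatorname{supp}\lambda$, then $u'$ is a subgradient of $\sigma(\cdot,-1)=\bar c^*+\kappa$ at $\xi$. Thus $u'=u$ and $y'=\bar c(u)-\kappa$. Taking closures,

$$\operatorname{gph}(\bar c-\kappa)\subset\operatorname{supp}\lambda\subset\Gamma .$$

Now let $v$ be a vertex with a one-point fibre. Subtract $t|v|^2$ from both sides of $\sigma(tv,1)=p_{\bar c}(-tv)+\kappa$ and let $t\to\infty$. We find that the highest point of $\operatorname{supp}\lambda$ over $v$ has height $\bar c(v)+\kappa$. Both numbers $\bar c(v)\pm\kappa$ therefore lie in $\Gamma_v$, so $\kappa=0$. Hence $\operatorname{gph}\bar c\subset\Gamma$, and (i) applies. □

**The estimates.** Let $\phi_P$ be the characteristic function of a law $P$. Let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on the unit ball of $\mathbb R^{m+1}$, and put

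$$D(P,\lambda)=\big\|\operatorname{Im}\big(\phi_P\,\overline{\phi_\lambda}\big)\big\|.$$

Below, every optimum need only be attained to within $1/\nu$.

The *phase estimate* minimizes

$$D(P^\nu,\lambda_{\mu,c}) \tag{6}$$

over $c\in\mathcal C$ and all probability measures $\mu$ on $I$. It involves neither a bandwidth nor a model for the errors.

The *likelihood estimate* maximizes

$$\frac1\nu\sum_{i=1}^\nu\log\int h\big(Z_i-(u,c(u))\big)\,d\mu(u) \tag{7}$$

over the same pairs $(\mu,c)$ and over $h$ in a family $\mathcal H$. For this estimate alone we need a further assumption.

(iv) $\mathcal H$ is a uniformly bounded family of even probability densities, equicontinuous on compact sets. The law $\bar Q$ has a density $\bar h\in\mathcal H$, and $\bar f=\bar\lambda*\bar h$ satisfies $\int|\log\bar f|\,d\bar P<\infty$.

For example, $\mathcal H$ may consist of all even densities with a given Lipschitz bound. In [14], $\mu$ is restricted to averages of $\nu$ point masses. We allow this restriction in (7) whenever

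$$z\mapsto\log\inf\{\bar h(z-z'):z'\in I\times[-K,K]\}\quad\text{is }\bar P\text{-integrable}. \tag{8}$$

The assumptions of [14] imply both (iv) and (8), so the estimate of that paper is a special case of (7).

To state rates we need quantitative classes. For an integer $b\ge2$, let $\Theta_b$ consist of the pairs $(\mu,c)$ such that

- $\mu$ has a density with values in $[1/b,b]$ on $I$;
- $|c|\le b$, $c$ is $b$-Lipschitz, and $c(u)-|u|^2/b$ is convex.

Let $\mathcal Q_b$ be the set of symmetric laws $Q$ with $\phi_Q(\omega)\ge\frac12$ for $|\omega|\le1/b$. Every symmetric law belongs to some $\mathcal Q_b$. The *penalized phase estimate* $\tilde c^\nu$ is obtained by minimizing

$$D(P^\nu,\lambda_{\mu,c})+j\nu^{-1/4}\qquad\text{over }j\ge2,\ (\mu,c)\in\Theta_j. \tag{9}$$

It does not use $b$. Searching over countable dense subsets of the $\Theta_j$ gives a measurable version.

We now recall what is known. For a known error law, Fan and Truong [7] obtained the optimal rates of deconvolution kernel regression. For unknown errors and no auxiliary data, two approaches are closest to ours.

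The first assumes that $V$ and $W$ are independent. Identifiability was then proved by Schennach and Hu [16] and by Gassiat, Le Corff and Lehéricy [9]. In this setting Capitao-Miniconi, Gassiat and Lehéricy [3] estimate general compact supports, including graphs, at the Hausdorff rate $1/\log\nu$ up to a power of $\log\log\nu$. Independence typically fails in the model of [14], for instance for the density proportional to $e^{-|z|}$.

The second assumes symmetric errors and uses the phase of the characteristic function. Delaigle and Hall [4] require that the law of the regressor have no symmetric component. Nghiem, Byrd and Potgieter [12] treat linear regression with an asymmetric regressor. Criterion (6) is adapted from these two papers. Both exclude the uniform design, whereas in the Proposition the regression function itself can supply the asymmetry. The observation that common zeros of a transform and its reflection obstruct recovery from phase goes back to Hayes, Lim and Oppenheim [10], for finite sequences.

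Several standard devices enter the proofs below. Meister [11] and the authors of [9] extrapolate a characteristic function by Taylor polynomials. Brunel, Klusowski and Yang [1] recover convex sets under Gaussian noise from the endpoints of projections. The likelihood argument follows Pfanzagl [13], and lower bounds by moment matching are used, for example, by Cai and Low [2].

**Theorem 1.** *Assume (i)–(iii). Let $\hat c^\nu$ be any phase estimate or, under (iv), any likelihood estimate. Then almost surely*

$$\int_I|\hat c^\nu(u)-\bar c(u)|\,du\to0 .$$

*If $\mathcal C$ is a graphically closed family of continuous functions, then almost surely $\hat c^\nu\to\bar c$ in the graph topology and uniformly.*

**Theorem 2.** *Put $r_\nu=(\log\log\nu/\log\nu)^2$. For every $b\ge b_0(m)$ there is a constant $C=C(m,b)$ such that, for all large $\nu$,*

$$\sup_{(\bar\mu,\bar c)\in\Theta_b,\ \bar Q\in\mathcal Q_b}\mathbb E\|\tilde c^\nu-\bar c\|_\infty\le Cr_\nu .$$

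*Conversely, even if $\bar Q$ is known to be standard normal,*

$$\inf_{\hat c}\ \sup_{(\bar\mu,\bar c)\in\Theta_b}\mathbb E\|\hat c-\bar c\|_{L^1(I)}\ge r_\nu/C,$$

*where the infimum is over all estimates.*

Thus $r_\nu$ is the minimax rate in every $L^p$, $1\le p\le\infty$. It is also the minimax rate in the Euclidean graph distance, which lies between $\|c-\bar c\|_\infty/(1+b)$ and $\|c-\bar c\|_\infty$. We claim no rate for (7), or for the other shape restrictions.

**Proof of Theorem 1.** A symmetric law $Q$ has a real characteristic function. Hence

$$D(\lambda*Q,\lambda)=0,\qquad|D(P,\lambda)-D(P',\lambda)|\le\|\phi_P-\phi_{P'}\|. \tag{10}$$

The quantity $\varepsilon_\nu=\|\phi_{P^\nu}-\phi_{\bar P}\|$ tends to zero almost surely, and $\mathbb E\varepsilon_\nu^2\le1/\nu$. Let $\hat\lambda^\nu$ be the measure $\lambda_{\mu,c}$ of the fitted pair. We first show that

$$D(\bar P,\hat\lambda^\nu)\to0\quad\text{a.s.} \tag{11}$$

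For the phase estimate, (10) bounds the left side by $2\varepsilon_\nu+1/\nu$.

For the likelihood estimate, let $\hat f^\nu$ be the fitted density of the data. Then

$$\liminf_\nu\int\log(\hat f^\nu/\bar f)\,dP^\nu\ge0\quad\text{a.s.} \tag{12}$$

This is immediate if $\mu$ is unrestricted. In the restricted case, fix nonrandom averages $\mu_n$ of $n$ point masses with $\lambda_{\mu_n,\bar c}\to\bar\lambda$ weakly. Almost every realization of the empirical measures of $\bar\mu$ will do. The densities $f_n=\lambda_{\mu_n,\bar c}*\bar h$ converge pointwise to $\bar f$. By (8), the functions $\sup_{n\ge n_0}|\log(f_n/\bar f)|$ are $\bar P$-integrable, and they decrease to zero $\bar P$-a.e. as $n_0\to\infty$. The strong law of large numbers gives $\int\log(f_\nu/\bar f)\,dP^\nu\to0$, and (12) follows.

The densities $f=\lambda_{\mu,c}*h$ are bounded by a constant $H$ and are equicontinuous on compact sets. Consider the functions

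$$\psi_f=\log\frac{f+\bar f}{2\bar f}.$$

They lie between $-\log2$ and the integrable function $\log(H/\bar f)$. On each compact subset of $\{\bar f>0\}$ they are totally bounded in the supremum norm, by the Arzelà-Ascoli theorem. Using the two bounds outside a large such set, we cover the family by finitely many arbitrarily small $L^1(\bar P)$ brackets. Basic Fact 1 therefore applies.

By concavity, $\psi_f\ge\frac12\log(f/\bar f)$. Together with (12) this gives $\liminf\int\psi_{\hat f^\nu}\,d\bar P\ge0$. That integral is minus the Kullback-Leibler divergence of $\bar f$ from $(\hat f^\nu+\bar f)/2$. Pinsker's inequality gives $\hat f^\nu\to\bar f$ in $L^1$, and (10) yields (11).

Now fix an outcome for which (11) holds. Every subsequence has a further subsequence along which $\hat\lambda^\nu\to\lambda$ weakly and $\operatorname{gph}\hat c^\nu\to\Gamma$. Then $\Gamma$ carries $\lambda$, and by bounded convergence

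$$0=D(\bar P,\lambda)=\big\|\phi_{\bar Q}(\omega)\,\mathbb E\sin(\omega\cdot(\bar T-T))\big\|. \tag{13}$$

Since $\phi_{\bar Q}>0$ near the origin, the second factor vanishes there. It is analytic, so it vanishes everywhere. Thus $\lambda$ has the phase of $\bar\lambda$.

All cluster points of $\hat c^\nu(u)$ along the subsequence lie in $\Gamma_u$. The Proposition therefore gives convergence to $\bar c$ almost everywhere, and hence in $L^1$. If $\mathcal C$ is a graphically closed family of continuous functions, then $\Gamma$ is the graph of a continuous function equal to $\bar c$ almost everywhere, so $\Gamma=\operatorname{gph}\bar c$. Graphical convergence to a continuous function is uniform. As the initial subsequence was arbitrary, the theorem follows. □

**Proof of Theorem 2, upper bound.** Constants $C,R,\rho,k_0$ depend only on $m$ and $b$, and $C$ may change from line to line. Let $(\mu_1,c_1),(\mu_2,c_2)\in\Theta_b$, and let $T_i\sim\lambda_{\mu_i,c_i}$ be independent. Put $S(\omega)=\mathbb E\sin(\omega\cdot(T_1-T_2))$. Steps 1 to 4 prove that, for integers $k\ge k_0$,

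$$\sup_{|\omega|\le1/b}|S(\omega)|\le k^{-3k}\quad\Longrightarrow\quad\|c_1-c_2\|_\infty\le Ck^{-2}. \tag{14}$$

Fix $\xi\in[-2b,2b]^m$ and let $\Xi=(\xi,-1)\cdot(T_1-T_2)$, so that $|\Xi|\le R$. With the notation (5) and $p_i=p_{c_i}$, the endpoints of the support of $\Xi$ are

$$x_+=c_1^*(\xi)+p_2(\xi),\qquad x_-=-p_1(\xi)-c_2^*(\xi).$$

*Step 1: odd moments.* By hypothesis, $|\mathbb E\sin(t\Xi)|\le k^{-3k}$ on an interval $[-\rho,\rho]$. The Taylor polynomial of degree $3k-1$ of this function has remainder at most $(R\rho)^{3k}/(3k)!$ there. The polynomial is therefore bounded by $C^kk^{-3k}$ on $[-\rho,\rho]$. Basic Fact 2 bounds its coefficients, and we obtain

$$|\mathbb E\,\Xi^j|\le j!\,C^kk^{-3k}\le C^kk^{-2k}\qquad\text{for odd }j\le k. \tag{15}$$

*Step 2: mass near the endpoint.* Let $G=x_+-\Xi\in[0,2R]$. We show that

$$\mathbb P(G\le st)\le Cs^{2m}\,\mathbb P(G\le t),\qquad s\ge1,\ t>0. \tag{16}$$

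The variable $G$ is the sum of the two functions

$$g_1(u)=c_1^*(\xi)-\xi\cdot u+c_1(u),\qquad g_2(u)=p_2(\xi)+\xi\cdot u-c_2(u),$$

evaluated at independent points with laws $\mu_1$ and $\mu_2$. Both functions have minimum zero on $I$. Since $g_1$ is convex, contraction towards a minimizer gives $\operatorname{vol}\{g_1\le st\}\le s^m\operatorname{vol}\{g_1\le t\}$.

The function $g_2+|u|^2/b$ is concave, so it is minimal at a vertex. It follows that

$$g_2(u)\ge b^{-1}\sum_i\big(\tfrac14-u_i^2\big),\qquad\text{and hence}\qquad\operatorname{vol}\{g_2\le t\}\le\min\{1,(4bt)^m\}.$$

As $g_2$ is Lipschitz, also $\operatorname{vol}\{g_2\le t\}\ge\min\{1,t\}^m/C$.

With the bounds on the densities we get $\mu_i\{g_i\le st\}\le Cs^m\mu_i\{g_i\le t/2\}$ for $i=1,2$. Multiplying these two inequalities proves (16).

*Step 3: the endpoints are almost opposite.* Let $r=2m+2$, let $n$ be the largest odd integer with $rn\le k$, and put $\tau=2R/n^2$. Define a Jackson kernel by

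$$J(2R\sin^2\varphi)=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^{2r}.$$

Since $n$ is odd, $J$ is an even power of a real polynomial and has degree $r(n-1)<k$. In particular $J\ge0$ on all of $\mathbb R$. Moreover

$$J\ge(2/\pi)^{2r}\ \text{ on }[0,\tau],\qquad J(x)\le\min\{1,(\tau/x)^r\}\ \text{ on }(0,2R].$$

Put $\pi_0=\mathbb P(G\le\tau)$. Then $\mathbb EJ(G)\ge\pi_0/C$, and (16) with $s=n^2$ gives $\pi_0\ge n^{-4m}/C$. Splitting dyadically and using (16) again,

$$\mathbb E[GJ(G)]\le\tau\pi_0+C\sum_{i\ge0}2^{i+1}\tau\,2^{-ir}\,2^{2m(i+1)}\pi_0\le C\tau\pi_0 .$$

The polynomial $\Pi(x)=(x+x_-)J(x_+-x)$ has degree at most $k$. By Basic Fact 2, applied to $J(R(1+z))$, it is bounded by $C^k$ on the complex unit circle, and so are its coefficients. Also $\Pi(-\Xi)\le0$, because $\Xi\ge x_-$. Hence (15) gives

$$(x_++x_-)\,\mathbb EJ(G)-\mathbb E[GJ(G)]=\mathbb E\Pi(\Xi)\le\mathbb E[\Pi(\Xi)-\Pi(-\Xi)]\le C^kk^{-2k}.$$

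Therefore $x_++x_-\le C\tau+C^kk^{4m-2k}\le Ck^{-2}$. Exchanging the two pairs changes the sign of $x_++x_-$. We conclude that

$$\big|(p_2-p_1)-(c_2^*-c_1^*)\big|\le\delta:=Ck^{-2}\qquad\text{on }[-2b,2b]^m. \tag{17}$$

*Step 4: separating the two differences.* By strong convexity, $\nabla c_i^*$ is $(b/2)$-Lipschitz (see [15], Proposition 12.60). The second differences of $c_i^*$ with step $s$ thus lie in $[0,bs^2/2]$.

Let one coordinate $t$ of $\xi$ vary, the others being fixed in $[-2b,2b]$. Group the vertices of $I$ into the two corresponding opposite faces. This shows that $p_i=\text{const}+\frac12|t-t_i|$ on the line, where $|t_i|\le b$ because $c_i$ is $b$-Lipschitz.

Put $s=\min\{|t_1-t_2|,1/b\}$. The second difference of $p_2-p_1$ at $t_1$ with step $s$ equals $-s$. By (17),

$$s\le bs^2/2+4\delta\le s/2+4\delta .$$

For $k\ge k_0$ we have $8\delta<1/b$, and so $|t_1-t_2|\le8\delta$. Thus $p_2-p_1$ oscillates by at most $8\delta$ on each such line.

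Let $\kappa=p_2(0)-p_1(0)=\max c_2-\max c_1$. Changing one coordinate at a time and using (17), we get $|c_2^*-c_1^*-\kappa|\le(8m+1)\delta$ on $[-2b,2b]^m$. As $c_i$ is convex and $b$-Lipschitz,

$$c_i(u)=\max_{\xi\in[-2b,2b]^m}[\xi\cdot u-c_i^*(\xi)].$$

Hence $\|c_2-c_1+\kappa\|_\infty\le(8m+1)\delta$. Comparing the maxima of $c_2+\kappa$ and $c_1$ gives $2|\kappa|\le(8m+1)\delta$. This proves (14).

*Step 5: the risk.* Let $\tilde\jmath$ and $\tilde\lambda$ be the index and the measure selected by (9). Comparison with the true pair gives

$$D(P^\nu,\tilde\lambda)+\tilde\jmath\,\nu^{-1/4}\le\varepsilon_\nu+(b+1)\nu^{-1/4}.$$

If $\varepsilon_\nu>\nu^{-1/4}$, the loss is at most $b+\tilde\jmath\le(2b+2)\nu^{1/2}\varepsilon_\nu^2$. This event contributes at most $(2b+2)\nu^{-1/2}$ to the risk.

Otherwise the true and the fitted pair both lie in $\Theta_{b+2}$, and $D(\bar P,\tilde\lambda)\le C\nu^{-1/4}$. Form $S$ from these two pairs, and let $S_0$ be the supremum of $|S|$ on $|\omega|\le1/b$. Since $S$ is $C$-Lipschitz, $|S|\ge S_0/2$ on a subset of this ball of volume at least $S_0^{m+1}/C$. As in (13), $D(\bar P,\tilde\lambda)=\|\phi_{\bar Q}S\|$, and so $S_0^{m+3}\le C\nu^{-1/2}$. Choose

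$$k=\Big\lfloor\frac{\log\nu}{8(m+3)\log\log\nu}\Big\rfloor .$$

For large $\nu$ we have $k^{3k}\le\nu^{3/(8(m+3))}$, and hence $S_0\le k^{-3k}$. Now (14), with $b+2$ in place of $b$, bounds the loss by $Cr_\nu$.

**Proof of Theorem 2, lower bound.** Let $k=\lceil3\log\nu/\log\log\nu\rceil$ and $n=4k$. Let $\chi(x)=\cos(n\arccos x)$ be the Chebyshev polynomial of degree $n$. Fix a smooth odd function $\psi\not\equiv0$ supported in $[-\frac12,\frac12]$. With $x=2u_1$, put

$$c_\pm(u)=|u|^2\pm an^{-2}(1-x^2)\,\psi(\chi(x)).$$

On $[-1,1]$ we have

$$|\chi'|\le n^2,\qquad(1-x^2)\chi'^2\le n^2,\qquad(1-x^2)|\chi''|=|x\chi'-n^2\chi|\le2n^2 .$$

So for a small fixed $a>0$, the perturbation and its first two derivatives in $u_1$ are bounded by one. In particular $c_\pm-|u|^2/2$ are convex.

By Basic Fact 3 there is a polynomial $q$ of degree at most $k$ with

$$\sqrt{1-x^2}\le q(x)\le\sqrt{1-x^2}+C/k\qquad\text{on }[-1,1].$$

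Let the design $\mu$ have independent coordinates, with $u_2,\dots,u_m$ uniform. Let the density of $x=2u_1$ be proportional to the function that equals $q(x)/\sqrt{1-x^2}$ where $|\chi(x)|\le\frac12$, and equals $1$ elsewhere.

If $x=\cos\varphi$ and $|\chi(x)|\le\frac12$, then $n\sqrt{1-x^2}\ge|\sin n\varphi|\ge\sqrt3/2$. The density of $\mu$ therefore lies between two positive absolute constants. Hence $(\mu,c_\pm)\in\Theta_b$ for $b\ge b_0(m)$.

We claim that the signed measure $\Lambda=\lambda_{\mu,c_+}-\lambda_{\mu,c_-}$ annihilates every monomial in $(u,y)$ of degree at most $k$. Expand the power of $y$ and integrate out $u_2,\dots,u_m$. What remains is a sum of integrals

$$\int_0^\pi P_j(\cos\varphi)\,q(\cos\varphi)\,\psi(\cos n\varphi)^j\,d\varphi ,$$

where $j$ is odd and $P_j$ is a polynomial of degree at most $2k$. The cosine series of $\psi(\cos n\varphi)^j$ contains only odd multiples of $n$, while $P_jq$ has degree at most $3k<n$. So every such integral is zero.

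Let $\gamma_0$ be the standard normal density on $\mathbb R^{m+1}$, and put $f_\pm=\lambda_{\mu,c_\pm}*\gamma_0$. By the Cauchy-Schwarz inequality and the claim,

$$\Big(\int|f_+-f_-|\Big)^2\le\int\frac{(f_+-f_-)^2}{\gamma_0}=\iint e^{z\cdot z'}\,d\Lambda(z)\,d\Lambda(z')\le4\sum_{j>k}\frac{C^j}{j!}=\nu^{-3+o(1)}.$$

The total variation distance between the laws of the two samples of size $\nu$ thus tends to zero. On the other hand,

$$\|c_+-c_-\|_{L^1(I)}=an^{-2}\int_0^\pi\sin^3\varphi\,|\psi(\cos n\varphi)|\,d\varphi .$$

By periodic averaging, the last integral has a positive limit. Since $n^{-2}$ is of order $r_\nu$, Le Cam's two-point inequality gives the lower bound. □

## 2 Admissible families of candidate functions

We check that Theorem 1 covers the four shape restrictions considered in [14]. In this section $\mathcal C$ consists of all Borel functions bounded by $K>0$ that have one fixed property from the following list:

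- convex;
- nondecreasing in each coordinate;
- unimodal, that is, quasi-concave (for $m=1$);
- Lipschitz with a given positive constant.

A unimodal function is nondecreasing on an initial interval and nonincreasing on the complementary interval.

**Lemma 1.** *Each of these families satisfies the condition on limit graphs in (i).*

**Proof.** For Lipschitz functions this follows from the Arzelà-Ascoli theorem. Uniformly bounded convex functions are uniformly Lipschitz on compact subsets of the interior of $I$, so the same argument covers all their interior fibres.

For monotonic functions we use an observation from [14]. If $(u,y)$ and $(u',y')$ lie in a limit graph and $u<u'$ in every coordinate, then $y\le y'$, because this holds for the approximating points. Along a line with direction $(1,\dots,1)$, the convex hulls of the fibres therefore have disjoint interiors. Only countably many of them are nondegenerate, and Fubini's theorem gives the result.

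For unimodal functions, pass to a subsequence along which the points separating the two intervals converge. Then apply the monotonic case on each side of the limit. □

**Lemma 2.** *Let $\mu$ dominate a positive multiple of Lebesgue measure. In each of these families, $\mathcal C\setminus\mathcal E(\mu)$ is a dense $G_\delta$ set for the supremum norm.*

**Proof.** Each functional (1) has the form

$$\ell(c)=\int c(u)\big(\alpha e^{\tau\theta\cdot u}+\beta e^{-\tau\theta\cdot u}\big)\,d\mu(u),\qquad(\alpha,\beta)\ne(0,0).$$

Here $\tau\ne0$, because $A(0)=1$. The weight is thus a nonzero analytic function. So $\ell$ is continuous and does not vanish on all polynomials.

Every $c\in\mathcal C$ lies in a convex subfamily whose linear span contains the polynomials. In the unimodal case, take the functions with the same two intervals of monotonicity as $c$. In the other cases, take $\mathcal C$ itself. This subfamily contains some $c'$ with $\ell(c')\ne0$, and $\ell$ vanishes at most once on the segment from $c$ to $c'$.

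The kernel of $\ell$ is therefore closed and nowhere dense in $\mathcal C$. Since $\mathcal C$ is complete, Baire's theorem applies. □

## 3 Examples

**A symmetric design.** Let $m=1$ and let $\bar\mu$ be uniform. Then $X$ is symmetric, so its phase says nothing about how it splits into $U$ and $V$. A change of $\theta$ only rescales $t$, so we take $\theta=1$. The function $A(t)=\sinh(t/2)/(t/2)$ is even, and its zeros $2\pi ik$, $k\ne0$, are simple. Hence (a) becomes

$$\int_{-1/2}^{1/2}\bar c(u)\cos(2\pi ku)\,du\ne0\qquad\text{for all }k\ge1 .$$

For $\bar c(u)=e^u$ the integral is $2(-1)^k\sinh(\frac12)/(1+4\pi^2k^2)$. For the indicator of $\{u>u_0\}$ it is $-\sin(2\pi ku_0)/(2\pi k)$. So the exponential function, and any step at an irrational point, are consistently estimated within the monotonic family under every symmetric error law. No moments and no density are needed.

**Some exceptions are unavoidable.** Let $\mu$ be uniform, let $c_1\ne c_2$ be continuous odd functions, and put $\lambda_i=\lambda_{\mu,c_i}$. With the normal density $\gamma_0$,

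$$\lambda_1*(\lambda_2*\gamma_0)=\lambda_2*(\lambda_1*\gamma_0). \tag{18}$$

Both error densities in parentheses are smooth and even, so no estimate is consistent in both models. Two increasing linear functions give an instance within each family of Section 2. Thus the exceptional set in (a) cannot be deleted, and strict convexity in (b) cannot be replaced by convexity. Such cases need further information on the errors, like that assumed in [14].

**Centering cannot replace symmetry.** Identity (18) holds for any two measures $\lambda_1,\lambda_2$, including measures on strongly convex graphs. If they have the same mean, subtracting it from both errors gives two indistinguishable models with centered errors.

## Appendix

**Basic Facts.** The following classical results are used without proof.

1. (Blum-DeHardt, see [6].) Suppose that, for every $\varepsilon>0$, a family of measurable functions is covered by finitely many brackets $[l,l']$ with integrable endpoints and $\int(l'-l)\,d\bar P\le\varepsilon$. Then $\int\psi\,dP^\nu\to\int\psi\,d\bar P$ almost surely, uniformly over the family.

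2. (Bernstein, see [5].) A polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+2|z|)^n$ at every $z\in\mathbb C$. By Cauchy's inequalities, its coefficients are at most $3^n$ in absolute value.

3. (Jackson, see [5].) An even, $2\pi$-periodic, $1$-Lipschitz function is within $C/k$, uniformly, of a cosine polynomial of degree at most $k$, where $C$ is an absolute constant. We apply this to $|\sin\varphi|$.

4. (See [8].) If $g\not\equiv0$ is entire and $|g|\le1$ on $\operatorname{Re}t\ge0$, then for $R>0$
$$\log|g(R)|\le\frac1\pi\int_{\mathbb R}\frac{R}{R^2+y^2}\log|g(iy)|\,dy .$$

**Lemma.** *Let $A$ and $B$ be entire functions with $|A(t)|\le e^{w|\operatorname{Re}t|}$ and $|B(t)|\le Ce^{w|\operatorname{Re}t|}$. Suppose that, for some $a>0$,*

$$|A(t)|\ge a\,e^{w|t|}(1+|t|)^{-m}\qquad\text{for all real }t .$$

*If $F=B/A$ is entire, then it is a polynomial of degree at most $m$.*

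**Proof.** Put $v(t)=w|\operatorname{Re}t|-\log|A(t)|\ge0$. For $R\ge2$ and $0\le x\le R$, apply Basic Fact 4 to $g(t)=A(x+t)e^{-w(x+t)}$. The Poisson kernel is at least $1/(2\pi R)$ on $[-R,R]$, so

$$\int_{-R}^Rv(x+iy)\,dy\le2\pi R\,v(x+R)=O(R\log R),$$

uniformly in $x$. The same argument for $\check A$ covers $-R\le x\le0$. The integral of $v$ over the square $[-R,R]^2$ is therefore $O(R^2\log R)$.

We may assume $F\not\equiv0$. The function $\log|F|$ is subharmonic and at most $\log C+v$. Averaging over discs of radius $R/2$ gives $\log|F(t)|\le O(\log R)$ for $|t|\le R/2$. By Liouville's theorem, $F$ is a polynomial. Finally $|F(t)|\le Ca^{-1}(1+|t|)^m$ for real $t$, which bounds its degree. □
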